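\documentclass[aps,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\rstar}{\bm{\rho}^{\star}}
\newcommand{\rcs}{\bm{\rho}_{\textup{CS}}}
\newcommand{\rpcs}{\bm{\rho}_{\textup{PCS}}}
\newcommand{\rhat}{\widehat{\bm{\rho}}}
\newcommand{\Psim}{\mathcal{P}_{\textup{simplex}}}
\newcommand{\Prank}{\mathcal{P}_{\textup{rank-}r}}
\newcommand{\vphi}{\bm{\phi}}
\newcommand{\vpsi}{\bm{\psi}}
\newcommand{\vsig}{\bm{\sigma}}
\newcommand{\vtau}{\bm{\tau}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vw}{\bm{w}}
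\newcommand{\mA}{\bm{A}}
\newcommand{\mB}{\bm{B}}
\newcommand{\mS}{\bm{S}}
\newcommand{\mU}{\bm{U}}
\newcommand{\mV}{\bm{V}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mI}{\mathbf{I}}

\begin{document}

\title{A Short Proof of the Recovery Guarantee for Projected Classical Shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum state tomography needs fewer state copies when the unknown state lies in a structured class. The projected classical shadow (PCS) method of Qin, Lukens, Kirby, and Zhu exploits this by projecting a Haar-random classical shadow onto the class. Their main theorem bounds the Frobenius error after $M$ measurements by $O(\sqrt{\log N/M})$, where $N$ is the covering number, at radius $1/2$, of the normalized differences of the class. We give a self-contained proof of about one page. A shadow snapshot is the conditional expectation of a quadratic function of a reweighted Gaussian vector, so one Gaussian integral replaces Haar moments, the symmetric subspace, and Bernstein's inequality. One application of H\"older's inequality then passes from a fixed direction to an arbitrary class, which also closes a gap in the original covering argument. The rates for general states, low-rank states, and exact projection onto matrix product operators follow. We also show that two companion claims about approximate projections fail as stated.
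\end{abstract}

\maketitle

\section{Introduction}

Quantum state tomography (QST) estimates a density matrix from measurements on identical copies. An unstructured $n$-qubit state requires exponentially many copies~\cite{haah}, which motivates models such as low-rank states and matrix product operators (MPOs). A simple way to use a model is to form an unbiased linear estimate and project it onto the model. Gu\c{t}\u{a}, Kahn, Kueng, and Tropp~\cite{guta} analyzed projection onto the set of all states. Qin, Lukens, Kirby, and Zhu~\cite{qin} considered the projection of a classical shadow (CS)~\cite{hkp} onto an arbitrary class, which they call the projected classical shadow (PCS). Their main result, \cite[Theorem~1]{qin}, controls the error by a single covering number. See Ref.~\cite{review} for a recent survey.

The proof in Ref.~\cite{qin} follows the pattern of Ref.~\cite{guta}. It $(i)$ expresses Haar moments of every order through the symmetric subspace, $(ii)$ estimates these moments, $(iii)$ applies Bernstein's inequality, and $(iv)$ passes from a net to all normalized differences. The tail bounds for Haar-random shadows in Refs.~\cite{helsen,hlhp} also rest on Haar moments. Step $(iv)$ needs a closure property that a general class does not have, and the uniform bound it asserts can fail (Appendix~\ref{app:aux}). We know of no other proof for general classes.

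In this paper, we prove the theorem from two elementary facts. First, the observed basis vector is the direction of a reweighted Gaussian vector, whose quadratic forms have an explicit moment generating function. This removes steps $(i)$--$(iii)$. Second, every ball in the class is covered by $N+1$ balls that are smaller by a factor $31/32$. An exponential moment of the noise is therefore bounded in terms of its own $31/32$-th power, which replaces step $(iv)$. The whole proof consists of Appendices~\ref{app:mgf} and~\ref{app:main}, and the only inequalities it quotes are those of Jensen, H\"older, and Markov. The remaining appendices contain applications and counterexamples.

The ingredients have precedents. Comparing a spherical vector with a Gaussian one by Jensen's inequality is standard. Gaussian measures reweighted by a quadratic form appear in Ref.~\cite{gap}, and Nayak and Zhou~\cite{nayak} use a Gaussian measurement to avoid representation theory in low-rank QST. Our covering step is the observation behind Yao graphs~\cite{yao}, that cones narrower than $60^\circ$ shorten distances. The H\"older step is a condensed form of chaining~\cite{dudley} on a doubling set~\cite{indyk}, and the last step is the usual peeling argument for least squares~\cite{geer}.

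\paragraph*{Notation:} Matrices and vectors are set in bold, and $d=2^n$. We write $\ip{\mA}{\mB}=\trace(\mA^\dagger\mB)$, which is real for Hermitian matrices. The Frobenius norm is $\fro{\cdot}$, and $\|\cdot\|$ is the spectral norm of a matrix or the Euclidean norm of a vector. A state is a positive semidefinite (PSD) matrix of trace one. Logarithms are natural, and $O(\cdot)$ and $\Omega(\cdot)$ hide universal constants.

\section{Classical Shadows}

\paragraph*{Projective measurements:} Each of $M$ copies of a state $\rstar\in\C^{d\times d}$ is measured in its own independent Haar-random basis. Let $\vphi_m$ be the basis vector observed on copy $m$. Each of the $d$ basis vectors is uniform on the unit sphere, and Born's rule selects $\vphi$ with probability $\vphi^\dagger\rstar\vphi$. Hence the $\vphi_m$ are independent with density
\begin{equation}\label{eq:born}
d\cdot\vphi^\dagger\rstar\vphi
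\end{equation}
relative to the uniform probability measure on the sphere.

\paragraph*{Classical shadow (CS):} The snapshots, the CS estimator~\cite{hkp}, and its error are
\begin{equation}
\bm{\rho}_m=(d+1)\vphi_m\vphi_m^\dagger-\mI,\qquad
\rcs=\frac1M\sum_{m=1}^M\bm{\rho}_m,\qquad
\mW=\rcs-\rstar .
\end{equation}

\paragraph*{A Gaussian description:} Weight the standard complex Gaussian density by $\vg^\dagger\rstar\vg$. The resulting vector $\vg$ has a direction with law~\eqref{eq:born} and an independent squared length with mean exactly $d+1$. A snapshot is thus the conditional expectation of $\vg\vg^\dagger-\mI$ given the direction. This yields the following bound, proved in Appendix~\ref{app:mgf}.

\begin{lemma}\label{lem:mgf}
For every Hermitian $\mA$ with $\fro{\mA}\le M/2$, we have $\E e^{\ip{\mW}{\mA}}\le e^{4\fro{\mA}^2/M}$.
\end{lemma}

\section{Projected Classical Shadow (PCS) for QST}

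Let $\X$ be any set of Hermitian matrices that contains $\rstar$ and at least one other element. The PCS estimator is
\begin{equation}
\rpcs=\mathcal{P}_{\X}(\rcs)\in\operatorname*{arg\,min}_{\bm{\rho}\in\X}\fro{\bm{\rho}-\rcs}.
\end{equation}
The \emph{normalized differences} of $\X$ are the matrices $(\vtau-\vsig)/\fro{\vtau-\vsig}$ with $\vtau\ne\vsig$ in $\X$. Let $N$ be the smallest size of a subset of them that comes within Frobenius distance $1/2$ of each one. This is the number $N_{1/2}(\overline{\X})$ of Ref.~\cite{qin}. Normalized differences come in opposite pairs, so $N\ge2$.

\begin{theorem}\label{thm:main}
Let $L\ge\log(N+1)$ and $C=8960$. With probability at least $1-e^{-L}$, every $\rhat\in\X$ with $\fro{\rhat-\rcs}\le\fro{\rstar-\rcs}$ satisfies
\begin{equation}\label{eq:main}
\fro{\rhat-\rstar}\le C\max\left\{\sqrt{\frac LM},\frac LM\right\}.
\end{equation}
In particular, if $\X$ consists of states, or if $M\ge L$, then with the same probability
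\begin{equation}\label{eq:pcs}
\fro{\rpcs-\rstar}\le C\sqrt{\frac LM}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Taking $L=\log(N+1)$ gives error $O(\sqrt{\log N/M})$ with probability at least $1-e^{-\log N}$, which is \cite[Theorem~1]{qin}. No convexity or closure property of $\X$ is needed, and for classes of states there is no condition on $M$. Ref.~\cite{qin} also allows unphysical classes, but it uses its tail bound only for deviations at most one, which amounts to $M=\Omega(\log N)$. Equation~\eqref{eq:main} gives the claimed rate throughout that range. Outside it, that rate is false for some unphysical classes (Appendix~\ref{app:aux}). Table~\ref{tab} compares the two proofs.

\begin{table}[h]
\caption{Tools used to prove the PCS guarantee.}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c||c|c|}\hline
Task & Ref.~\cite{qin} & This paper\\\hline
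One snapshot & Haar moments of all orders & One Gaussian integral\\\hline
$M$ snapshots & Bernstein's inequality & Independence\\\hline
The whole class & Net and union bound (needs closure) & H\"older and Markov on balls (any $\X$)\\\hline
\end{tabular}
\end{table}

We now specialize the theorem. The three corollaries are proved in Appendix~\ref{app:cor}.

\subsection*{General physical states}

Let $\Psim$ be the projection onto the set of all states. It replaces each eigenvalue $\mu_i$ by $\max\{\mu_i-\theta,0\}$, with $\theta$ chosen to make the trace one~\cite{smolin,guta}. We recover \cite[Corollary~1]{qin}.

\begin{cor}\label{cor:all}
With probability at least $1-e^{-4^n}$, we have $\fro{\Psim(\rcs)-\rstar}=O(\sqrt{4^n/M})$.
\end{cor}

\subsection*{Low-rank states}

Let $\Prank$ keep the $r$ largest eigenvalues and set the others to zero. Theorem~\ref{thm:main} places no trace constraint on $\X$, so it also covers the two-step estimator of \cite[Theorem~3]{qin}.

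\begin{cor}\label{cor:lr}
If $\rstar$ has rank at most $r$, then with probability at least $1-e^{-2^nr}$,
\[
\fro{\Psim(\Prank(\rcs))-\rstar}=O\big(\sqrt{2^nr/M}\big).
\]
\end{cor}

\subsection*{MPO states}

For $n\ge2$, let $\X_D$ be the set of states whose entries factor as $\bm{\rho}(i_1\cdots i_n,j_1\cdots j_n)=\mX_1^{i_1,j_1}\cdots\mX_n^{i_n,j_n}$ with all inner (bond) dimensions at most $D$.

\begin{cor}\label{cor:mpo}
If $\rstar\in\X_D$, then with probability at least $1-e^{-nD^2\log n}$,
\[
\fro{\mathcal{P}_{\X_D}(\rcs)-\rstar}=O\big(\sqrt{nD^2\log n/M}\big).
\]
\end{cor}

This is the rate given in Ref.~\cite{qin} for exact projection. Theorems~2 and~4 of that paper assert related bounds for approximate projections and for the tensor-train singular value decomposition (TT-SVD)~\cite{oseledets}. We do not recover those two statements, and Appendix~\ref{app:aux} gives a counterexample to each.

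\section{Conclusion}

The main PCS guarantee follows, for an arbitrary class, from one Gaussian integral and one recursive inequality. The measurement enters only through Lemma~\ref{lem:mgf} and the boundedness of $\mW$, so the proof applies to any estimator with these two properties. We have not optimized the constant. Our results leave open whether an efficiently computable projection attains the MPO rate from Haar-random shadows.

\appendix

\section{Proof of Lemma~\ref{lem:mgf}}\label{app:mgf}

\begin{proof}
Let $\vg\in\C^d$ have the probability density $\pi^{-d}(\vg^\dagger\rstar\vg)e^{-\|\vg\|^2}$. Write $\vg=\sqrt{s}\,\vphi$ with $\|\vphi\|=1$. In these coordinates the density is proportional to $s^de^{-s}\cdot\vphi^\dagger\rstar\vphi$. So $s$ and $\vphi$ are independent, $\E s=d+1$, and $\vphi$ has law~\eqref{eq:born}. We may therefore take $\bm{\rho}_1+\mI=\E[\vg\vg^\dagger\mid\vphi]$.

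Let $\mA$ be Hermitian with $\fro{\mA}\le1/2$. Then
\begin{equation}
\E e^{\ip{\bm{\rho}_1+\mI}{\mA}}
\le\E e^{\vg^\dagger\mA\vg}
=\frac{\ip{\rstar}{(\mI-\mA)^{-1}}}{\det(\mI-\mA)}
\le e^{\ip{\rstar+\mI}{\mA+2\mA^2}}.
\end{equation}
The first step is Jensen's inequality. The second is the substitution $\vg=(\mI-\mA)^{-1/2}\bm{h}$, whose real Jacobian is $1/\det(\mI-\mA)$, together with $\pi^{-d}\int\bm{h}\bm{h}^\dagger e^{-\|\bm{h}\|^2}\mathrm{d}\bm{h}=\mI$. The third applies $(1-a)^{-1}\le1+a+2a^2$, valid for $|a|\le1/2$, to the eigenvalues of $\mA$, and then $1+x\le e^x$ to the numerator and to each factor of the inverse determinant.

Dividing by $e^{\ip{\rstar+\mI}{\mA}}$ and using $\rstar\preceq\mI$ gives $\E e^{\ip{\bm{\rho}_1-\rstar}{\mA}}\le e^{4\fro{\mA}^2}$. The lemma follows by replacing $\mA$ with $\mA/M$ and multiplying over the $M$ independent snapshots.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

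\begin{proof}
Put $q=31/32$. For $\vsig\in\X$ and $R>0$, define
\[
\B(\vsig,R)=\{\vtau\in\X:\fro{\vtau-\vsig}\le R\},\qquad
Z(\vsig,R)=\frac1R\sup_{\vtau\in\B(\vsig,R)}\ip{\mW}{\vtau-\vsig}.
\]

\emph{Step 1: $\B(\vsig,R)$ is covered by at most $N+1$ balls $\B(\vsig_i,qR)$ with $\vsig_i\in\B(\vsig,R)$.}
One ball is $\B(\vsig,qR)$. Each remaining point has the form $\vsig+s\mU$, where $qR<s\le R$ and $\mU$ is a normalized difference. Sort these points into $N$ groups by assigning to each a net element $\mV$ with $\fro{\mU-\mV}\le\frac12$. Then $\ip{\mU}{\mV}\ge\frac78$, so $\fro{\mU-\frac78\mV}^2\le\frac{15}{64}$. Two points of the same group therefore have $\fro{\mU-\mU'}^2\le\frac{15}{16}$, and
\[
\fro{s\mU-s'\mU'}^2=(s-s')^2+ss'\fro{\mU-\mU'}^2\le\left(\tfrac1{1024}+\tfrac{15}{16}\right)R^2=(qR)^2 .
\]
Take one center from each nonempty group. These centers do not depend on the data.

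\emph{Step 2: an exponential moment bounds itself.}
Let $\lambda=\min\{\sqrt{ML},M\}/64$ and $\Phi=\sup_{\vsig,R}\E e^{\lambda Z(\vsig,R)}$. We have $1\le\Phi<\infty$, because $0\le Z\le\fro{\mW}$ and $\mW$ is bounded. By Step 1,
\[
Z(\vsig,R)\le\max_i\left[qZ(\vsig_i,qR)+\ip{\mW}{\mA_i}\right],\qquad
\mA_i=\frac{\vsig_i-\vsig}{R},\quad\fro{\mA_i}\le1 .
\]
Exponentiate, bound the maximum by the sum, and apply H\"older's inequality:
\begin{equation}
\E e^{\lambda Z(\vsig,R)}
\le\sum_i\left(\E e^{\lambda Z(\vsig_i,qR)}\right)^{31/32}\left(\E e^{\ip{\mW}{32\lambda\mA_i}}\right)^{1/32}
\le e^{L}\,\Phi^{31/32}\,e^{L/32}.
\end{equation}
The last inequality uses $N+1\le e^L$ and Lemma~\ref{lem:mgf}, with $32\lambda\le M/2$ and $4(32\lambda)^2/M\le L$. Taking the supremum over $\vsig$ and $R$ and solving for $\Phi$ gives $\Phi\le e^{33L}$.

\emph{Step 3: the error.}
Let $\Delta=\fro{\rhat-\rstar}$ and $t=140L/\lambda$, which is the right side of Eq.~\eqref{eq:main}. Expanding $\fro{\rhat-\rcs}^2\le\fro{\rstar-\rcs}^2$ gives $\Delta^2\le2\ip{\mW}{\rhat-\rstar}$. If $\Delta>t$, then $jt<\Delta\le2jt$ for some integer $j\ge1$, and so $Z(\rstar,2jt)\ge\Delta^2/(4jt)>jt/4=35jL/\lambda$. By Markov's inequality, the probability that this occurs for some $j$ is at most
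\[
\sum_{j\ge1}\Phi\,e^{-35jL}\le2e^{-2L}\le e^{-L}.
\]
This proves Eq.~\eqref{eq:main}, and Eq.~\eqref{eq:pcs} for $M\ge L$. If $M<L$ and $\X$ consists of states, Eq.~\eqref{eq:pcs} holds because any two states are within distance $\sqrt2$.
\end{proof}

\section{Proof of Corollaries~\ref{cor:all}--\ref{cor:mpo}}\label{app:cor}

\begin{proof}
We use the volume bound: the unit ball of a real normed space of dimension $p$ has a $\delta$-net of size at most $(1+2/\delta)^p$~\cite{pisier}. Suppose that every normalized difference equals $F(\mX_1,\dots,\mX_k)$, where $F$ is multilinear of norm at most one and the $\mX_\ell$ lie in unit balls of total real dimension $p$. Use a net with $\delta=1/(4k)$ for each argument and change one argument at a time. This covers the normalized differences by at most $(1+8k)^p$ balls of radius $1/4$. Choosing a normalized difference in each ball that contains one gives
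\begin{equation}\label{eq:count}
N\le(1+8k)^p .
\end{equation}
In each case below we apply Theorem~\ref{thm:main} with $L=p\log(2+8k)$.

\emph{General states.} Take $k=1$, with $F$ the identity on Hermitian matrices and $p=4^n$.

\emph{Low-rank states.} Let $\X$ consist of all PSD matrices of rank at most $r$. A normalized difference factors as $\mX_1\mX_2$ with $\mX_1\in\C^{d\times2r}$, $\|\mX_1\|\le1$, and $\fro{\mX_2}\le1$. Thus $k=2$ and $p=8dr$. The positive part $\rhat$ of $\Prank(\rcs)$ is a nearest point of $\X$ to $\rcs$, so it obeys Eq.~\eqref{eq:main}.

If $\rhat\ne\Prank(\rcs)$, then both matrices retain all positive eigenvalues of $\rcs$, and these sum to more than one. The threshold $\theta$ is then positive, so negative eigenvalues play no role. In every case, therefore, $\Psim(\Prank(\rcs))=\Psim(\rhat)$. Projection onto the convex set of states does not increase the distance to $\rstar$. This settles $M\ge L$, and for $M<L$ the error is at most $\sqrt2$.

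\emph{MPO states.} A normalized difference has bond dimensions at most $2D$. Its vector of entries is $\bm{F}_n$, where $\bm{F}_0=1$, $\bm{F}_\ell=(\bm{F}_{\ell-1}\otimes\mI_4)\mX_\ell$, and the stacked core $\mX_\ell$ has size at most $8D\times2D$. Successive QR factorizations make the first $n-1$ cores isometries and the last a unit vector. Pad the cores with zeros to fixed sizes. Since $\|\bm{F}_n\|\le\prod_\ell\|\mX_\ell\|$, Eq.~\eqref{eq:count} holds with $k=n$ and $p=32nD^2$.
\end{proof}

\section{Auxiliary Materials}\label{app:aux}

These four examples justify the remarks on scope and are not used in the proofs above. Note that $\rcs$ acts as $-\mI$ on the orthogonal complement of the observed vectors. Hence, for $M\le d$,
\begin{equation}\label{eq:far}
\fro{\rcs-\vsig}\ge\sqrt{d-M}\quad\text{for every state }\vsig .
\end{equation}

\paragraph{A supremum over all directions can be large.}
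The proof in Ref.~\cite{qin} bounds the supremum of $\ip{\mW}{\mU}$ over all normalized differences by $O(\sqrt{\log N/M})$. Its net step treats $2(\mU-\mV)$, for a net element $\mV$, as another admissible direction. This is not valid in general.

Let $\mU_1,\mU_2,\dots$ be dense among the traceless Hermitian unit-norm matrices within $1/4$ of $\mU_1$. Let $\X$ consist of $\rstar=\mI/d$ and the states $(\mI+100^{-k}\mU_k)/d$. Every normalized difference is within $1/50$ of some $\pm\mU_k$, so $N=2$. Write $\mW=a\mU_1+b\mV$ with $\mV$ traceless, Hermitian, of unit norm, and orthogonal to $\mU_1$. Both matrices $(\sqrt{24}\,\mU_1\pm\mV)/5$ are limits of the $\mU_k$. The supremum is therefore at least $\fro{\mW}/5\ge\sqrt{d-M}/5$. This is why Appendix~\ref{app:main} works with balls.

\paragraph{Unphysical classes need a condition on $M$.}
Let $\X=\{\mI/d+s(\vphi\vphi^\dagger-\mI/d):s\in\mathbb{R},\ \|\vphi\|=1\}$ and $\rstar=\mI/d$, with $d\ge4$. Each normalized difference is the traceless part of a matrix of rank at most two and Frobenius norm at most $\sqrt2$. The count in Appendix~\ref{app:cor}, with $\delta$ halved, gives $\log N=O(d)$. For $M=1$ we have $\rcs\in\X$, so the PCS error is $(d+1)\sqrt{1-1/d}\ge d$. This is not $O(\sqrt{\log N/M})$.

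\paragraph{Approximate projections.}
Theorem~2 of Ref.~\cite{qin} asserts error $O(\sqrt{\alpha\log N/M})$ for any map into $\X$ whose distance to its input is within a factor $\sqrt\alpha$ of optimal. Let $\X=\{\rstar,\vsig\}$ consist of two orthogonal pure states, so that $N=2$. Take $\alpha=4$ and the map that returns $\vsig$ whenever this is allowed. For $M=d-2$, Eq.~\eqref{eq:far} gives
\[
\fro{\vsig-\rcs}\le\fro{\rstar-\rcs}+\sqrt2\le2\fro{\rstar-\rcs}.
\]
The output is always $\vsig$, with error $\sqrt2$, whereas the asserted bound tends to zero as $d$ grows.

\paragraph{TT-SVD.}
Theorem~4 of Ref.~\cite{qin} asserts that TT-SVD followed by $\Psim$ has error $O(\sqrt{n^2D^2\log n/M})$ with probability $1-e^{-\Omega(nD^2\log n)}$. Take $D=1$ and $M\le2^n/8$. We show that for some pure product state the error is at least $1/2$ with probability at least $1/6$. The idea of hiding a random pure state comes from single-copy lower bounds such as Ref.~\cite{cchl}.

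For $D=1$, TT-SVD returns $\mA\otimes\mB$, where the $2\times2$ matrix $\mA$ is a leading eigenvector of the $4\times4$ Gram matrix of the first-qubit unfolding of $\rcs$. The unfoldings are real in the Pauli basis, so we take $\mA$ and $\mB$ Hermitian. Any tie for $\mA$ is broken by a fixed rule that depends on the Gram matrix. Choose, as a function of $\mA$, a real unit combination $\mS=s_x\vsig^x+s_y\vsig^y+s_z\vsig^z$ of Pauli matrices that commutes with $\mA$. Then $\mS\otimes\mI$ commutes with the output $\rhat=\Psim(\mA\otimes\mB)$. For a pure state $\rstar=\vpsi\vpsi^\dagger\otimes\vw\vw^\dagger$ with $\vpsi\in\C^2$, the triangle inequality gives
\[
2\fro{\rhat-\rstar}\ge\fro{\mS\vpsi\vpsi^\dagger\mS-\vpsi\vpsi^\dagger}=\sqrt{2-2(\vpsi^\dagger\mS\vpsi)^2}.
\]
An error below $1/2$ thus forces the event $G_{\vpsi}=\{(\vpsi^\dagger\mS\vpsi)^2>1/2\}$.

For $\vpsi=|0\rangle$ and $\vpsi=|+\rangle$ these events are $s_z^2>1/2$ and $s_x^2>1/2$, which are disjoint. Let $\Prob_0$ be the law of $M$ independent uniform vectors, and fix one of the two choices with $\Prob_0(G_{\vpsi})\le1/2$. A unitary on the last $n-1$ qubits leaves the Gram matrix unchanged, so the probability of $G_{\vpsi}$ under $\rstar$ does not depend on $\vw$. We may therefore compute it for a uniform unit vector $\vw\in\C^{d/2}$. The data then have density $f=\E_{\vw}\prod_m d\,|\vphi_m^\dagger(\vpsi\otimes\vw)|^2$ relative to $\Prob_0$. With $\vw'$ an independent copy of $\vw$,
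\[
\E_0f^2=\E\left[\left(\frac{d}{d+1}\big(1+|\vw^\dagger\vw'|^2\big)\right)^{M}\right]
\le\E e^{M|\vw^\dagger\vw'|^2}
\le\sum_{k\ge0}\left(\frac{2M}{d}\right)^k\le\frac43 .
\]
The equality is the unbiasedness of a snapshot of a pure state. The second inequality uses $\E|\vw^\dagger\vw'|^{2k}\le k!\,(2/d)^k$, which holds because $|\vw^\dagger\vw'|^2$ has the $\mathrm{Beta}(1,d/2-1)$ law. By the Cauchy--Schwarz inequality, $\Prob(G_{\vpsi})\le\sqrt{2/3}<5/6$. Taking $\vw=|0\cdots0\rangle$ gives the required state in $\X_1$.

\end{document}
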